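# Making Every Online Collaborative Protocol Differentially Private With a Fixed Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study agents that receive i.i.d. data streams and want to collaborate under differential privacy. Known schemes privatize one algorithm at a time. We show that the stream itself can be privatized. For distributions on a finite alphabet with all probabilities at least $\tau$, we give an online $\epsilon$-differentially private mechanism that, after a fixed delay, releases one synthetic sample per input sample forever. Its entire infinite output is within total variation distance $\alpha$ of an i.i.d. stream from the unknown distribution. Any protocol run on such streams is private against every coalition and behaves, except with probability $\alpha$ per agent, as it does on public data. We determine the optimal delay up to a constant factor: it is $\Theta\big(\ln^3(1/\alpha)/(\tau\epsilon^2)\big)$ once $\alpha$ is below a fixed power of $\tau\epsilon$. A fixed delay also suffices for every bounded exponential family, of finite or infinite dimension, that can be privately estimated at a polynomial rate. As an application, guarantees for nonprivate collaborative mean estimation with arbitrary bounded distributions carry over to the private setting, with an arbitrarily small increase in the variances.

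## I. Introduction

Agents that collect data over time can learn faster by collaborating, even when their objectives differ. A basic model is collaborative online personalized mean estimation [1], [2]. Each agent estimates the mean of its own stream and must discover which other agents have the same mean.

Yakimenka *et al.* [3] added differential privacy (DP) [4] to this model. They protect what one agent sends to one other agent, using the continual counting mechanisms of [5], [6]. For known variances, they prove that their algorithm eventually beats local estimation. Their simulations suggest more, namely performance close to that with public data. The consensus algorithm of [2] was privatized in [7], with a separate design and analysis. This raises a general question: can *every* online protocol be made private while keeping the behavior it has on public data, and at what price?

Continual counting does not settle this question. Its optimal error is now known [8], [9], but noisy running sums do not have the law of true running sums, so each algorithm that uses them must be analyzed again. Work on private synthetic data is closer. Smith [10] showed that private estimators can be asymptotically efficient. Awan and Cai [11] used such estimators to build efficient synthetic samples in parametric models, and showed that sampling from a fitted model does not reproduce the joint law of the data. Private sampling was introduced in [12] and extended to many outputs in [13], [14]. Cheu and Nayak [13] ask what can be done when the outputs only need to be jointly close to i.i.d. All of these constructions take a fixed data set as input.

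In this paper, we construct private synthetic *streams*, and we contribute the following.

- We give an online mechanism that is purely differentially private and, when suitably initialized, has an *exactly* i.i.d. output (Proposition 1 and Lemma 2).
- For bounded exponential families, we turn any crude private estimator into a private copy of the whole infinite stream, with a delay that does not grow with time (Theorem 1).
- For finite alphabets, we prove matching upper and lower bounds on the delay (Theorem 2). This is the main result.
- We deduce that every protocol can be privatized at the cost of this delay (Corollary 1). For the problem of [3], this covers unknown variances, colluding agents, and any communication pattern (Corollary 2).

The construction draws on several known ideas. Its dyadic schedule comes from [5], [6]. Its exactness is analogous to Burke's output theorem for queues [15], and auxiliary states with an invariant law appear in Creutz's demon algorithm [16] and in online discrepancy [17]. The privacy proof tracks a shift between two executions, as in [18]. Localization by a pilot estimate is standard in the comparison of experiments [19]. The lower bound compares Bayes risks, as in sample amplification [20], and then applies the counting bound of Harrison and Leeman [9].

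## II. Preliminaries

### A. Notation

We write $[n]\triangleq\{1,\dots,n\}$ and $d_{\rm TV}$ for total variation distance. The law of $n\le\infty$ independent samples from $P$ is $P^n$. The Poisson law with mean $\lambda$ is $\mathrm{Poi}(\lambda)$, and $\mathcal L(0,b)$ is the centered Laplace law with scale $b$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Sample spaces are standard Borel.

### B. System Model (Problem Formulation)

Each agent $a\in[M]$ receives i.i.d. samples $X_a^{(1)},X_a^{(2)},\dots$ from an unknown distribution $\mathcal D_a$ on $\mathcal X$, independently of the other agents. A *protocol* is any randomized procedure in which the messages and outputs of an agent at time $t$ depend on its first $t$ samples and the messages it has received. The *transcript* consists of all messages and outputs.

**Definition 1.** An *emulator with delay $D$* is a randomized map from streams $(X^{(t)})_{t\ge1}$ to streams $(Y^{(t)})_{t\ge1}$ that computes $Y^{(t)}$ from $X^{(1)},\dots,X^{(t+D)}$ and its own randomness. It has *error $\alpha$* on a family $\mathcal P$ if, for every $P\in\mathcal P$, an input with law $P^\infty$ gives an output whose law is within $\alpha$ of $P^\infty$ in total variation.

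The single number $\alpha$ bounds the error of the whole infinite stream.

### C. Differential Privacy

**Definition 2.** A randomized map $F$ is $\epsilon$-DP if $\Pr[F(x)\in\mathcal S]\le e^\epsilon\Pr[F(x')\in\mathcal S]$ for all events $\mathcal S$ and all sequences $x,x'$ that differ in one entry.

Privacy is thus required for all inputs, whether or not they are typical. We use post-processing, composition, group privacy, and the Laplace mechanism in their standard forms [21]. For infinite outputs, both privacy and total variation bounds need only be checked on finite prefixes.

### D. Mathematical Tools

Let $\mathbb A$ be $\mathbb Z$ or $\mathbb R$, with counting or Lebesgue measure, and fix a scale $b\ge1$. For $|u|<1/b$, let $\pi_u$ be the tilted Laplace law on $\mathbb A$, with density proportional to $e^{ug-|g|/b}$. For a countable set $I$ and $\theta\in\mathbb R^I$ with $\|\theta\|_\infty<1/b$, let $\pi_\theta\triangleq\bigotimes_{i\in I}\pi_{\theta_i}$.

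Our lower bound uses the case $\epsilon=1$, $\delta=0$ of the optimality of the binary tree mechanism.

**Lemma 1** ([9])**.** *For all sufficiently large $N$, every $1$-DP map $F:\{0,1\}^N\to\mathbb R^N$ satisfies*
$$\max_{\xi\in\{0,1\}^N}\ \max_{i\in[N]}\ \mathbb E\Big[\Big(F(\xi)_i-\sum_{j\le i}\xi_j\Big)^2\Big]\ge c\ln^3N .$$

## III. Our Approach

Fix a feature map $\phi:\mathcal X\to\mathbb A^I$ with $\|\phi(x)\|_1\le1$ for all $x$. Let $Q$ be a finite nonzero measure on $\mathcal X$, which serves as a rough guess of the data distribution $P$. For the accuracy analysis, we assume that
$$P(dx)\propto e^{\langle\theta,\phi(x)\rangle}Q(dx)\tag{1}$$
for a small unknown $\theta$. For the alphabet $[k]$, we take $\mathbb A=\mathbb Z$ and let $\phi(x)$ be the $x$-th unit vector.

The mechanism keeps $J$ *reservoirs* $G_1,\dots,G_J\in\mathbb A^I$, which absorb the difference between the features of its inputs and of its outputs.

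### A. Exchanges

*Exchange 1* acts on a new sample $X$ and on $G_1$. Put $S=\phi(X)+G_1$, draw $Y$ from the law proportional to
$$\exp\Big(-\frac1b\sum_{i\in I}\big(|S_i-\phi_i(y)|-|S_i|\big)\Big)\,Q(dy),\tag{2}$$
and set $G_1\leftarrow S-\phi(Y)$. On the alphabet $[k]$, this gives symbol $y$ the weight $Q(y)e^{1/b}$ if $S_y\ge1$, and $Q(y)e^{-1/b}$ otherwise.

*Exchange $j$*, for $2\le j\le J$, acts on $G_{j-1}$ and $G_j$. Put $S=G_{j-1}+G_j$ and draw $H\in\mathbb A^I$ with independent coordinates, where $H_i$ has density proportional to
$$\exp\big(-(|h|+|S_i-h|)/b\big).\tag{3}$$
Then set $G_{j-1}\leftarrow H$ and $G_j\leftarrow S-H$.

### B. Algorithm

> **Algorithm 1: Reservoir Exchange**
>
> **Input:** $\phi$, $Q$, $b$, $J$, and initial reservoirs $G_1,\dots,G_J$.
>
> For $t=1,\dots,2^J$:
> 1. Receive $X^{(t)}$, perform exchange 1, and release the drawn value as $Y^{(t)}$.
> 2. For $j=2,\dots,J$ in this order, perform exchange $j$ if $2^{j-1}$ divides $t$.

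There are fewer than two exchanges per step on average. On the alphabet $[k]$, each takes $O(k)$ elementary operations and draws. The algorithm does not know $\theta$, yet it preserves the same product structure for every small $\theta$.

**Proposition 1.** *Let (1) hold with $\|\theta\|_\infty<1/b$. Let the inputs be i.i.d. from $P$, and let the initial reservoirs be i.i.d. from $\pi_\theta$ and independent of the inputs. Then the output of Algorithm 1 has law exactly $P^{2^J}$.*

*Proof:* Let $(X,G_1)\sim P\otimes\pi_\theta$ and $S=\phi(X)+G_1$. Given $X=x$, the density of $S$ with respect to $\pi_\theta$ is
$$\exp\Big(-\langle\theta,\phi(x)\rangle-\frac1b\sum_i\big(|S_i-\phi_i(x)|-|S_i|\big)\Big).$$
This also holds for infinite $I$, because the series converges uniformly in $S$. By (1) and Bayes' rule, $\theta$ cancels, and (2) is the conditional law of $X$ given $S$. Hence $(Y,S)$ has the law of $(X,S)$, and $(Y,S-\phi(Y))\sim P\otimes\pi_\theta$.

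Likewise, under $\pi_\theta\otimes\pi_\theta$, (3) gives the conditional law of $G_{j-1}$ given $G_{j-1}+G_j$. Exchange $j$ therefore preserves $\pi_\theta\otimes\pi_\theta$.

Each exchange uses only its two participants and fresh randomness. By induction, after every exchange the released outputs, the reservoirs, and the unread inputs are mutually independent, with laws $P$, $\pi_\theta$, and $P$, respectively. ∎

## IV. Privacy

**Lemma 2.** *For every $Q$ and every fixed value of the initial reservoirs, Algorithm 1 is $(8J/b)$-DP.*

*Proof:* We show that the sequence of all draws $Y$ and $H$ is private. Take two inputs that differ only at time $t_0$, where they equal $x$ and $x'$. Put $\Delta=\phi(x')-\phi(x)$, so that $\|\Delta\|_1\le2$.

The law of a draw depends on the past only through the sum $S$ in its exchange. Replacing $S$ by $S+\Delta$ changes the exponent in (2) by at most $\|\Delta\|_1/b$, apart from a term independent of $y$. It changes the exponent in (3) by at most $|\Delta_i|/b$ in coordinate $i$. After normalization, the two laws of the draw have a density ratio in $[e^{-4/b},e^{4/b}]$ in both cases.

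Now run the algorithm on both inputs with the same values of all draws, and call the current sample level $0$. The two executions agree before time $t_0$. From then on, they differ by $\Delta$ at a single level. If that level is $j-1$ or $j$ when exchange $j$ occurs, call the exchange *affected*. An affected exchange assigns the common draw to the lower level, so it leaves the difference at level $j$. In every other exchange, the two sums agree.

At most two instances of exchange $j$ are affected. Indeed, let $j<J$. Among any two consecutive instances of exchange $j$, one is immediately followed by exchange $j+1$. This moves the difference to level $j+1$, and the difference never moves down. Exchange $J$ occurs only twice in total.

The laws of the two sequences of draws are thus built from the same conditional laws, except at no more than $2J$ places. Their density ratio is at most $e^{8J/b}$. ∎

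## V. Reservoir Initialization

Proposition 1 requires reservoirs with law $\pi_\theta$, and $\theta$ is unknown. We give two ways to start.

### A. Cold Start

The first way ignores $\theta$.

**Lemma 3.** *Let (1) hold with $\theta\in\ell^2(I)$, and let the inputs be i.i.d. from $P$. If the reservoirs are drawn independently from $\pi_0$, then the output of Algorithm 1 is within $2b\sqrt J\,\|\theta\|_2$ of $P^{2^J}$ in total variation.*

*Proof:* We may assume that $\|\theta\|_2\le1/(2b)$, since the bound is trivial otherwise. In one coordinate, $\pi_0$ is centered. Its moment generating function is $(1-b^2u^2)^{-1}$ on $\mathbb R$, and on $\mathbb Z$ it is
$$\Big(1-\frac{\sinh^2(u/2)}{\sinh^2(1/(2b))}\Big)^{-1}\le(1-b^2u^2)^{-1}.$$
The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(\pi_0\|\pi_\theta)\le-\sum_i\ln(1-b^2\theta_i^2)\le2b^2\|\theta\|_2^2.$$
Pinsker's inequality gives $d_{\rm TV}(\pi_0^J,\pi_\theta^J)\le b\sqrt J\|\theta\|_2$. Now apply Proposition 1. ∎

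### B. Warm Start

To reach error $\alpha$, Lemma 3 needs a guess of accuracy below $\alpha$, which takes polynomially many samples in $1/\alpha$. On a finite alphabet, we can instead fill the reservoirs from the data. The next lemma does this privately for one coordinate, with exponentially small error.

**Lemma 4.** *There is an absolute constant $A_0$ with the following property. Let $\mathbb A=\mathbb Z$, $b\ge1$, $J\ge1$, and $\lambda\ge A_0Jb^2$. There is a Markov kernel $K$ from $\mathbb Z$ to $\mathbb Z^J$ such that*

1. *$K(g\mid n)\le e^{2/b}K(g\mid n\pm1)$ for all $g$ and $n$, and*
2. *for every real $\theta$ with $|\theta|\le1/(4b)$, applying $K$ to $\mathrm{Poi}(\lambda e^\theta)$ gives a law within $Cb\,e^{-\lambda/(64b^2)}$ of $\pi_\theta^J$ in total variation.*

*Proof:* See Appendix A. ∎

## VI. Performance Analysis

We first pass from a finite horizon to an infinite one. We then determine the optimal delay for finite alphabets and apply the results to collaboration.

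### A. Exponential Families

Fix a probability measure $Q_0$ and a feature map $\phi$ as in Section III. For $\theta\in\ell^2(I)$, let $P_\theta(dx)\propto e^{\langle\theta,\phi(x)\rangle}Q_0(dx)$. For $\Theta\subseteq\ell^2(I)$, we call $\{P_\theta:\theta\in\Theta\}$ a *bounded exponential family*.

**Theorem 1.** *Let $0<\epsilon\le1$. Suppose that for each $n$ there is an $(\epsilon/2)$-DP estimator $\hat\theta_n\in\ell^2(I)$, based on $n$ samples, with*
$$\sup_{\theta\in\Theta}\mathbb E_\theta\big[\min\{1,\|\hat\theta_n-\theta\|_2\}\big]\le r(n).$$
*Then, for every $J\ge1$, there is an $\epsilon$-DP emulator for $\{P_\theta:\theta\in\Theta\}$ with delay $D=2^{J-1}$ and error at most*
$$\frac{32}{\epsilon}\sum_{j\ge J}j^{3/2}\,r(2^{j-1}).\tag{4}$$

*Proof:* Divide the inputs after the first $D$ into consecutive epochs $j=J,J+1,\dots$, where epoch $j$ has $2^j$ inputs. Before epoch $j$, compute a pilot estimate $\hat\theta$ from the preceding $2^{j-1}$ inputs. During the epoch, run Algorithm 1 with $Q=P_{\hat\theta}$, $j$ reservoirs, scale $b_j=16j/\epsilon$, and a cold start.

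Each input is used in at most one pilot and at most one run. Each use is $(\epsilon/2)$-DP, the latter by Lemma 2. By composition, the emulator is $\epsilon$-DP.

Condition on everything that precedes epoch $j$, including its pilot. The inputs of the epoch are still i.i.d. from $P_\theta$, and (1) holds with parameter $\theta-\hat\theta$. By Lemma 3, the conditional law of its outputs is within $\min\{1,2b_j\sqrt j\,\|\hat\theta-\theta\|_2\}$ of $P_\theta^{2^j}$. This distance has expectation at most $2b_j\sqrt j\,r(2^{j-1})$.

For any finite number of epochs, replace their outputs by fresh samples one epoch at a time, starting with the last. The triangle inequality gives (4). ∎

Even the rate $r(n)=O(\ln^{-3}n)$ makes (4) tend to zero as $J\to\infty$. The theorem also covers nonparametric models. Appendix D verifies its hypothesis for log-densities in a Hölder ball of order $s>d/2$ on the $d$-dimensional torus.

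### B. Optimal Delay

Let $\mathcal P_{k,\tau}$ be the set of distributions on $[k]$ that give every symbol probability at least $\tau$. Let $D^*$ be the least delay of an $\epsilon$-DP emulator with error $\alpha$ on $\mathcal P_{k,\tau}$.

**Theorem 2.** *There are absolute constants $c,C,\alpha_0>0$ such that the following holds. Let $k\ge2$, $0<\tau\le1/(2k)$, $0<\epsilon\le1$, and $0<\alpha\le1/2$. Then*
$$D^*\le\frac{C}{\tau\epsilon^2}\ln^3\frac1{\alpha\tau\epsilon}.$$
*If also $\alpha\le\min\{\alpha_0,(\tau\epsilon^2)^3\}$, then*
$$\frac{c}{\tau\epsilon^2}\ln^3\frac1\alpha\ \le\ D^*\ \le\ \frac{C}{\tau\epsilon^2}\ln^3\frac1\alpha .$$

*Proof:* See Appendix B for the upper bounds and Appendix C for the lower bound. ∎

**Remark 1.** A restriction such as $\tau>0$ is needed even for fixed $\alpha$. Consider Bernoulli inputs with means $\tau\le1/16$ and $2\tau$, and put $t=\lfloor1/(8\tau)\rfloor$. The probabilities that the first $t$ outputs are all zero differ by at least
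$$(1-\tau)^t-(1-2\tau)^t-2\alpha\ge\tfrac34t\tau-2\alpha.$$
The first $t+D$ inputs can be coupled to differ in $(t+D)\tau$ places on average. Each changed input moves the output law by at most $\tanh(\epsilon/2)\le1/2$. Hence $D\tau\ge1/32-4\alpha$. For $\alpha<1/128$, no fixed delay works for all Bernoulli distributions.

### C. Collaborative Protocols

**Corollary 1.** *Suppose that $\mathcal P$ has an $\epsilon$-DP emulator with delay $D$ and error $\alpha$. Then every protocol has a version that runs $D$ steps late and has the following properties.*

1. *Its transcript is $\epsilon$-DP in the stream of each agent, even if all the other agents collude and deviate from the protocol.*
2. *If every $\mathcal D_a$ lies in $\mathcal P$, the law of its entire transcript is within $M\alpha$ of that of the original protocol.*

*Proof:* Each agent runs its own emulator and uses the output in place of its data. The first claim follows by post-processing. The $M$ emulated streams are independent, so their joint law is within $M\alpha$ of that of the true streams. The transcript is the same randomized function of the streams in both cases. ∎

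Publishing every sample is itself a protocol, and a private version of it is an emulator. The lower bound of Theorem 2 therefore applies to any method that privatizes all protocols in this sense.

We now return to the setting of [3]. Each $\mathcal D_a$ is an arbitrary distribution on a known interval, scaled to $[0,1]$, with unknown mean $\mu_a$ and unknown variance $\sigma_a^2$.

**Corollary 2.** *Let $\gamma,\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Suppose that a nonprivate protocol gives each agent $a$ mean squared error at most $R_a(t)$ at time $t$, whenever the data lie in $[-1/6,7/6]$, have means $\mu_a$, and have variances at most $\sigma_a^2+\gamma$. Then it has an $\epsilon$-DP version whose estimates satisfy*
$$\mathbb E\big[(\mu_a^{(t)}-\mu_a)^2\big]\le R_a(t-D)+M\alpha\qquad\text{for all }t>D,$$
*where $D\le C\gamma^{-3/2}\epsilon^{-2}\ln^3\big(1/(\alpha\gamma\epsilon)\big)$.*

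*Proof:* Round each sample without bias to a grid of $k=\lceil\gamma^{-1/2}\rceil+1$ equally spaced points from $0$ to $1$. This adds at most $\gamma/4$ to the variance. With probability $\eta=\gamma/4$, replace the result by a uniform grid point, which adds at most $\eta/2$. The resulting law lies in $\mathcal P_{k,\eta/k}$, so Theorem 2 applies.

Map each emulated value $y$ to $\frac12+(y-\frac12)/(1-\eta)\in[-1/6,7/6]$. For the target law, this restores the mean and adds at most $\eta$ to the variance. Apply Corollary 1 and clip the estimates to $[0,1]$. ∎

For example, let $\mathcal C_a=\{a':\mu_{a'}=\mu_a\}$, and assume equal variances within this class. Let agent $a$ average all sample means that lie within $t^{-1/4}$ of its own. Once $2t^{-1/4}$ is below the smallest gap between distinct means, Hoeffding's inequality gives
$$R_a(t)\le\frac{\sigma_a^2+\gamma}{|\mathcal C_a|\,t}+2Me^{-\sqrt t/4}.$$
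Fix $M$, $\gamma$, and $\epsilon$, and take $\alpha=t_{\max}^{-2}$, so that $D=O(\ln^3t_{\max})$. For $D\ll t\le t_{\max}$, the private error is at most $(1+o(1))(\sigma_a^2+\gamma)/(|\mathcal C_a|t)$. Up to the arbitrarily small $\gamma$, this is the ideal benchmark of [3], in which the classes are known and all data is public.

## VII. Conclusion

For i.i.d. streams from the families considered here, one mechanism makes every online protocol differentially private and preserves its behavior for all time. The price is a fixed delay. For finite alphabets and small $\alpha$, the optimal delay has order $\ln^3(1/\alpha)/(\tau\epsilon^2)$. We have not optimized the constants. The optimal delay remains open for larger $\alpha$, for approximate DP, and for infinite-dimensional families.

## Appendix A: Proof of Lemma 4

We write the Poisson count approximately as the sum of $J$ reservoirs and an independent remainder, and then sample the reservoirs given the sum. Put $u_0=1/(2b)$. Throughout, $u$ is real with $|u|\le u_0$, and $A_0$ is sufficiently large.

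*1) A signed remainder.* Let $\rho=e^{-1/b}$. The generating function of $\pi_0$ is $(1-\rho)^2/((1-\rho z)(1-\rho/z))$. Define a real sequence $\nu$ by
$$\sum_{n\in\mathbb Z}\nu(n)z^n=e^{\lambda(z-1)}\left(\frac{(1-\rho z)(1-\rho/z)}{(1-\rho)^2}\right)^J,\qquad z\ne0.$$
The value at $z=e^u$ is positive. Call it $e^{\kappa(u)}$, and put $\nu_u(n)=\nu(n)e^{un-\kappa(u)}$. Comparing generating functions gives
$$\sum_n\nu_u(n)=1,\qquad\nu_u*\pi_u^{*J}=\mathrm{Poi}(\lambda e^u),\tag{5}$$
where $*$ denotes convolution.

The law $\pi_u$ is that of the difference of two independent geometric variables on $\{0,1,\dots\}$, with means $m_\pm=1/(e^{1/b\mp u}-1)\le2b$. Hence $\kappa'(u)=\lambda e^u-J(m_+-m_-)$ and
$$\kappa''(u)=\lambda e^u-Jm_+(1+m_+)-Jm_-(1+m_-)\ge\lambda e^{-1/2}-12Jb^2\ge\lambda/2.\tag{6}$$

*2) Positivity in a window.* The Fourier transform of $\nu_u$ is
$$\psi_u(\omega)=e^{\lambda e^u(e^{\mathrm i\omega}-1)}\big(1+m_+(1-e^{\mathrm i\omega})\big)^J\big(1+m_-(1-e^{-\mathrm i\omega})\big)^J.$$
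We have $|1+m(1-e^{\mathrm i\omega})|^2=1+2m(1+m)(1-\cos\omega)$. Therefore, for $|\omega|\le\pi$,
$$e^{-\lambda\omega^2}\le|\psi_u(\omega)|\le e^{-\kappa''(u)(1-\cos\omega)}\le e^{-\lambda\omega^2/10}.\tag{7}$$
In particular, $|\nu_u(n)|\le1$ for all $n$. For $0\le m\le2b$, we also have
$$\arg\big(1+m(1-e^{\mathrm i\omega})\big)=-\arctan\frac{m\sin\omega}{1+m(1-\cos\omega)}=-m\omega+O(b^3|\omega|^3).$$
Since $Jb^2\le\lambda$, the phase of $\psi_u(\omega)$ is $\kappa'(u)\omega+O(\lambda b|\omega|^3)$, with an absolute implied constant.

Let $\mathcal W=\mathbb Z\cap[\kappa'(-u_0),\kappa'(u_0)]$, which is nonempty by (6). For $n\in\mathcal W$, choose $u$ with $\kappa'(u)=n$. Fourier inversion and (7) give
$$\nu_u(n)\ge\frac1{2\pi}\int_{-\pi}^{\pi}|\psi_u(\omega)|\big(1-C\lambda b|\omega|^3\big)d\omega\ge\frac c{\sqrt\lambda}-\frac{Cb}\lambda\ge\frac{c}{2\sqrt\lambda},$$
$$|\nu_u(n+1)-\nu_u(n)|\le\frac1{2\pi}\int_{-\pi}^\pi|\omega|\,|\psi_u(\omega)|\,d\omega\le\frac C\lambda .$$
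Thus $\nu(n)$ and $\nu(n+1)$ are positive, and
$$\Big|\ln\frac{\nu(n+1)}{\nu(n)}\Big|\le u_0+\frac C{\sqrt\lambda}\le\frac1b.$$

*3) The kernel.* Put $\tilde\nu(n)=\nu(n^*)e^{-|n-n^*|/b}$, where $n^*$ is the point of $\mathcal W$ nearest to $n$. Then $\tilde\nu$ is positive and $\ln\tilde\nu$ is $(1/b)$-Lipschitz. Define
$$K(g\mid n)\propto\tilde\nu\Big(n-\sum_{j}g_j\Big)\prod_{j=1}^J\pi_0(g_j).$$
Changing $n$ by one changes both this expression and its normalizer by a factor of at most $e^{1/b}$. This proves the first claim.

*4) Accuracy.* Let $|\theta|\le1/(4b)$ and $\tilde\nu_\theta(n)=\tilde\nu(n)e^{\theta n-\kappa(\theta)}$. Put $n_+=\max\mathcal W$, so that $n_+>\kappa'(u_0)-1$. By (6),
$$\kappa(u_0)-\kappa(\theta)\le(u_0-\theta)\kappa'(u_0)-\lambda(u_0-\theta)^2/4.$$
Also, $1/(4b)\le u_0-\theta\le1$. For $n\ge n_+$, it follows that
$$|\nu_\theta(n)|=|\nu_{u_0}(n)|\,e^{\kappa(u_0)-\kappa(\theta)-(u_0-\theta)n}\le\exp\Big(1-\frac\lambda{64b^2}-\frac{n-n_+}{4b}\Big).$$
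The sequence $\tilde\nu_\theta(n)=\nu_\theta(n_+)e^{(\theta-1/b)(n-n_+)}$ obeys the same bound. The left tail is handled in the same way, using $-u_0$. The two sequences agree on $\mathcal W$, so
$$\zeta\triangleq\|\tilde\nu_\theta-\nu_\theta\|_1\le Cb\,e^{-\lambda/(64b^2)}.$$

Consider the finite positive measure on pairs $(g,n)$ with weights
$$\tilde\nu_\theta\Big(n-\sum_jg_j\Big)\prod_j\pi_\theta(g_j).$$
Its conditional law of $g$ given $n$ is $K(\cdot\mid n)$, because the factors $e^{\theta g_j}$ cancel. By (5), its $n$-marginal is within $\zeta$ of $\mathrm{Poi}(\lambda e^\theta)$ in $\ell^1$, and its $g$-marginal is within $\zeta$ of $\pi_\theta^J$ in $\ell^1$. Markov kernels contract the $\ell^1$ norm, so the second claim follows. ∎

## Appendix B: Proof of the Upper Bounds in Theorem 2

For large absolute constants $A_1\ge1$ and $A\ge A_0$, set
$$J=\Big\lceil A_1\ln\frac1{\alpha\tau\epsilon}\Big\rceil,\qquad b=\frac{16J}\epsilon,\qquad m=\Big\lceil\frac{AJb^2}\tau\Big\rceil,\qquad D=3m.$$
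This delay satisfies the first upper bound. That bound implies the second when $\alpha\le(\tau\epsilon^2)^3$.

After the first $D$ inputs, we use epochs $j=J,J+1,\dots$ as in the proof of Theorem 1. Only the start of epoch $J$ changes.

*1) Later epochs.* Given $n$ samples with symbol counts $n_x$, let
$$q(x)=\max\{\tau,(n_x+Z_x)/n\},\tag{8}$$
where the $Z_x\sim\mathcal L(0,4/\epsilon)$ are independent. This estimator is $(\epsilon/2)$-DP. With $Q_0$ uniform, $P$ has parameter $\ln P$, which we estimate by $\ln q$. The logarithm is $(1/\tau)$-Lipschitz on $[\tau,\infty)$ and $k\le1/\tau$, so
$$\mathbb E\|\ln q-\ln P\|_2^2\le\frac1{\tau^2}\Big(\frac1n+\frac{32k}{\epsilon^2n^2}\Big)\le\frac{33}{\tau^3\epsilon^2n}.$$
As in (4), the epochs $j>J$ contribute an error of at most $C(\tau\epsilon)^{-2}2^{-J/3}$. This is at most $\alpha/2$ for large $A_1$.

*2) Start of epoch $J$.* Compute $q$ by (8) from the first $m$ inputs. Draw $m'\sim\mathrm{Poi}(m)$, and let $N_x$ count symbol $x$ among the first $\min\{m',2m\}$ of the next $2m$ inputs.

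Independently for each $x$, apply the kernel of Lemma 4 to $N_x$, with $\lambda=mq(x)\ge AJb^2$. Use the result as the $x$-th coordinates of $G_1,\dots,G_J$. Then run Algorithm 1 with $Q(x)=q(x)$.

*3) Privacy.* The first $m$ inputs are used only through $q$. Changing one of the next $2m$ inputs changes at most two counts, each by one. By Lemma 4, the initial reservoirs are $(4/b)$-DP in these inputs, and $4/b\le\epsilon$. Lemma 2 holds for every initial state, so all later inputs are protected as in Theorem 1.

*4) Accuracy of epoch $J$.* For the counts $n_x$ of the first $m$ inputs, the Chernoff bound and the Laplace tail give
$$\Pr\Big[\Big|\frac{n_x}m-P(x)\Big|>\frac{P(x)}{16b}\Big]\le2e^{-AJ/768},\qquad\Pr\Big[\frac{|Z_x|}m>\frac\tau{16b}\Big]\le e^{-AJ/64}.$$
Outside these events, $|q(x)/P(x)-1|\le1/(8b)$. Then $\theta_x\triangleq\ln(P(x)/q(x))$ satisfies $|\theta_x|\le1/(4b)$, and (1) holds with this $\theta$.

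We have $\Pr[m'>2m]\le e^{-m/3}$. Up to this error, and given $q$, the $N_x$ are independent with laws $\mathrm{Poi}(mq(x)e^{\theta_x})$. The reservoirs are independent of the inputs of epoch $J$. By Lemma 4 and Proposition 1, the output of the epoch is therefore within
$$3ke^{-AJ/768}+e^{-m/3}+Ckb\,e^{-AJ/64}$$
of $P^{2^J}$. Since $k\le1/\tau$, $b=16J/\epsilon$, and $J\ge\ln(1/(\alpha\tau\epsilon))$, this is at most $\alpha/2$ for large $A$. ∎

## Appendix C: Proof of the Lower Bound in Theorem 2

Take an $\epsilon$-DP emulator for $\mathcal P_{k,\tau}$ with delay $D$ and error $\alpha$. Encode an input bit $1$ as symbol $1$, and an input bit $0$ as a uniform symbol of $\{2,\dots,k\}$. Report whether each output equals symbol $1$. Since $k\tau\le1/2$, this gives a binary $\epsilon$-DP emulator with delay $D$ and error $\alpha$ for all Bernoulli means $p\in[\tau,2\tau]$.

Write $S_t^X$ and $S_t^Y$ for the sums of its first $t$ inputs and outputs. Definition 1 constrains only the law of the output. We first show that it also forces the output to follow the input.

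**Lemma 5.** *Draw $p$ from the density $w(p)=\frac2\tau\sin^2(\pi(p-\tau)/\tau)$ on $[\tau,2\tau]$, and let the inputs be i.i.d. Bernoulli with mean $p$. For every $t\ge1$,*
$$\mathbb E\big[(S_t^Y-S_t^X)^2\big]\le C(\tau D+1+t^2\alpha).$$

*Proof:* Put $n=t+D$, $\bar X=S_n^X/n$, $\bar Y=S_t^Y/t$, and $v=\mathbb E[p(1-p)]\le2\tau$. Let $\hat p$ be the posterior mean of $p$ given the first $n$ inputs.

The likelihood $f_p$ of these inputs satisfies $p(1-p)\,\partial_pf_p=(S_n^X-np)f_p$. Integration by parts gives
$$n(\bar X-\hat p)=-\mathbb E\big[h(p)\mid X^{(1)},\dots,X^{(n)}\big],\qquad h\triangleq\frac{(p(1-p)w)'}{w}.$$
Since $\int(w')^2/w=4\pi^2/\tau^2$, we have $\mathbb E[h^2]\le(1+4\pi)^2$. Hence $\mathbb E[(\bar X-\hat p)^2]\le C/n^2$.

Given the first $n$ inputs, $\bar Y$ is independent of $p$. Thus $p-\hat p$ is orthogonal to both $\bar Y-\hat p$ and $\bar X-\hat p$, and
$$\mathbb E[(\bar Y-\hat p)^2]-\mathbb E[(\bar X-\hat p)^2]=\mathbb E[(\bar Y-p)^2]-\mathbb E[(\bar X-p)^2]\le\frac vt+\alpha-\frac vn.$$
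It follows that $\mathbb E[(S_t^Y-t\bar X)^2]\le C(\tau D+1+t^2\alpha)$. Finally, $\mathbb E[(t\bar X-S_t^X)^2]=vtD/n\le2\tau D$. ∎

We now turn the emulator into a private counter for worst-case inputs. Set
$$N=\lfloor\alpha^{-1/42}\rfloor,\qquad g=\lfloor1/\epsilon\rfloor,\qquad B=g+\lceil N^6g^2/\tau\rceil.$$
Given $\xi\in\{0,1\}^N$, draw $p\sim w$ and then $NB+D$ independent Bernoulli bits with mean $p$. Split the first $NB$ bits into $N$ blocks of length $B$. In block $i$, overwrite a uniformly random set of $g$ positions by $\xi_i$. Feed the resulting stream to the emulator.

Let $W_i$ be the sum of the bits in the first $i$ blocks that were not overwritten. Then $S_{iB}^X=W_i+g\sum_{j\le i}\xi_j$. Define $F(\xi)_i$ as $(S_{iB}^Y-W_i)/g$, clipped to $[0,N]$.

*1) Privacy.* Condition on $p$, the original bits, and the chosen positions. This fixes all $W_i$. Changing one entry of $\xi$ changes $g$ inputs, and $g\epsilon\le1$. Hence $F$ is $1$-DP.

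*2) Accuracy.* By construction,
$$\Big(F(\xi)_i-\sum_{j\le i}\xi_j\Big)^2\le\min\big\{N^2,\ (S_{iB}^Y-S_{iB}^X)^2/g^2\big\}.\tag{9}$$
Given $p$, the blocks are independent, and each is exchangeable both before and after overwriting. The distance between the two laws of a block is therefore the distance between the laws of its sum.

Each of these sums is a $\mathrm{Bin}(B-g,p)$ variable plus an independent integer in $[0,g]$. The binomial law is unimodal, so a unit shift moves it in total variation by its largest point mass. That mass is at most $C/\sqrt{(B-g)\tau}$. Overwriting thus moves the law of the whole stream by at most
$$\frac{CNg}{\sqrt{(B-g)\tau}}\le\frac C{N^2}.$$

The right side of (9) is a function of the input and output streams and is at most $N^2$. Its expectation therefore exceeds its value on the original stream by at most $C$. Moreover, $\alpha\le(\tau\epsilon^2)^3$ gives
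$$(NB)^2\alpha\le\frac{9N^{14}\alpha}{(\tau\epsilon^2)^2}\le9N^{14}\alpha^{1/3}\le9.$$
By Lemma 5 and $g\ge1/(2\epsilon)$, the expected squared error of $F(\xi)_i$ is at most $C(\tau\epsilon^2D+1)$ for every $\xi$ and $i$.

Lemma 1 now gives $\tau\epsilon^2D+1\ge c\ln^3N$. For a sufficiently small $\alpha_0$, this implies $D\ge c\ln^3(1/\alpha)/(\tau\epsilon^2)$. ∎

## Appendix D: Smooth Densities

Consider the densities $p$ on the $d$-dimensional torus with $\|\ln p\|_{C^s}\le R$, where $s>d/2$. In this appendix, constants may depend on $s$, $d$, $R$, and $\epsilon$.

Take a periodized, compactly supported wavelet basis $\{\psi_{l,i}\}$ of regularity greater than $s$, scaled in the supremum norm. Level $l$ has $O(2^{ld})$ functions, with $\sum_i|\psi_{l,i}(x)|=O(1)$. The coefficients of a function $f$ at level $l$ are both $O(\|f\|_\infty)$ and $O(2^{-ls}\|f\|_{C^s})$ [22, Ch. 4].

Fix $0<\beta<s-d/2$ and put $\phi_{l,i}=c2^{-\beta l}\psi_{l,i}$, with $c$ small enough that $\|\phi(x)\|_1\le1$. Then $\ln p=\langle\theta,\phi\rangle$ with $\theta_{l,i}=O(2^{-l(s-\beta)})$, so $\theta\in\ell^2$.

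Estimate $p$ by a histogram on $\Theta(\sqrt n)$ equal cubes, with $\mathcal L(0,4/\epsilon)$ noise on the counts, clipped to $[e^{-R},e^R]$. In the supremum norm, its bias is $O(n^{-\min\{s,1\}/(2d)})$ and its expected random error is $O(n^{-1/4}\ln n)$. Its logarithm thus estimates $\ln p$ with expected error $O(n^{-\kappa})$ for some $\kappa>0$.

Form $\hat\theta_n$ from the coefficients of this logarithm up to level $L$, and set the others to zero. Then
$$\mathbb E\|\hat\theta_n-\theta\|_2=O\big(2^{L(\beta+d/2)}n^{-\kappa}+2^{-L(s-\beta-d/2)}\big).$$
Choosing $2^{Ls}$ of order $n^\kappa$ gives a polynomial rate $r(n)$ in Theorem 1. ∎
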